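# Computable Tolerances for Inexact Conjugate Gradients That Do Not Depend on the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In control problems governed by PDEs, the conjugate gradient method is applied to a matrix whose products with vectors can only be approximated. Du, Haber, Karampatakis and Szyld gave a computable tolerance for these products that keeps the residual gap below $\epsilon$. It is proportional to the smallest eigenvalue $\sigma$ and inversely proportional to the number $m$ of iterations. We show that, until the smoothed residual norm reaches a target $\tau$, the factor $m$ can be replaced by $\Lambda=1+\frac12\ln(\|r_0\|/\tau)$, provided that the tolerance is capped at a fixed multiple of $\sigma/\Lambda$. For consistent semidefinite systems and $\epsilon\le\tau/16$ we give a second tolerance, of order $\epsilon/(R\sqrt\Lambda)$, where $R$ bounds the distance to a solution. It involves no eigenvalue. With either tolerance the algorithm does not break down, and we bound the number of steps needed to reach the target. Both tolerances are optimal, including their constants, in the limit $\epsilon/\tau\to0$. All operations other than the matrix-vector products are assumed exact.

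## 1. Introduction

Many inverse and control problems lead to a linear system $Ax=b$ in which $A$ is symmetric positive semidefinite and is never formed. A model example is the recovery of boundary values for the heat equation from the final temperature. Each product with the reduced Hessian $A$ requires a forward and an adjoint solve, and both are done iteratively. The conjugate gradient method (CG) therefore receives $(A+E_j)p_j$ in place of $Ap_j$. Its computed residual $\tilde r_j$ drifts away from the true residual $r_j=b-Ax_j$, and one has to decide how large $\|E_j\|$ may be.

Bouras and Frayssé [2] observed that the errors in a Krylov method may grow as the residual decreases. This was explained by Simoncini and Szyld [13] and by van den Eshof and Sleijpen [15], who related the CG tolerance to the smoothed residual norm. That norm equals
$$\rho_j=\|\tilde r_j\|^2/\|p_j\|,$$
so it is known before the $j$th product is requested. Du, Haber, Karampatakis and Szyld [5, Theorem 4.2] proved that, with $\sigma=\sigma_{\min}(A)>0$,
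$$\|E_j\|\le\min\Big\{\frac\sigma2,\ \frac{\epsilon\,\sigma}{2m\,\rho_j}\Big\}\quad(0\le j<m)\qquad\Longrightarrow\qquad\|r_m-\tilde r_m\|\le\epsilon. \tag{1.1}$$
Gratton, Simon, Titley-Peloquin and Toint [6] later gave a criterion in the energy norm. It contains $\|p_j\|_A$, which has to be estimated, and it divides $\epsilon$ among the steps with weights whose sum is at most one.

All these analyses bound each step separately, so they pay for the number of steps. For ill-conditioned problems this number is large. In addition, (1.1) allows no error at all if $A$ is singular, and it does not guarantee that $\tilde r_j$ becomes small; see the related discussion in [4]. The rounding error analyses [1], [3], [7] do address convergence. They treat errors of a uniform size, and their bounds also grow with the iteration count.

The aim of this paper is to bound the contribution of all steps together. Stop CG when $\rho_j\le\tau$, and put
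$$\Lambda=1+\tfrac12\ln(\|r_0\|/\tau). \tag{1.2}$$
A special case of our main result, Theorem 3.5, is that the residual gap stays below $\epsilon$ if
$$\|E_j\|\le\frac{\sigma}{2\Lambda}\min\Big\{\frac1{15},\ \frac{\epsilon}{\rho_j}\Big\}. \tag{1.3}$$
While $\rho_j\ge15\epsilon$, this is (1.1) with $m$ replaced by $\Lambda$. The usual a priori estimate of $m$ is about $\sqrt\kappa\,\Lambda$, where $\kappa=\|A\|/\sigma$, so the tolerance is then larger by a factor of about $\sqrt\kappa$.

We also remove $\sigma$. If $A$ is semidefinite, a solution lies within distance $R$ of $x_0$, and $\epsilon\le\tau/16$, then it suffices that
$$\|E_j\|\le\frac{\epsilon}{R\sqrt{2\Lambda}}. \tag{1.4}$$
The iteration stops within $4\sqrt\kappa\,\Lambda$ steps under (1.3), and within $\sqrt{12\|A\|R/\tau}$ steps under (1.4). The factor $2$ in both criteria can be taken arbitrarily close to $1$ as $\epsilon/\tau\to0$, and we show that it cannot be less than $1$. The matrices $E_j$ need not be symmetric, and no reorthogonalization is used.

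Section 2 recalls the control problem. Section 3 derives the new criteria, and Section 4 turns them into stopping rules for the inner solves. Section 5 contains the examples that prove sharpness, and Section 6 has our conclusions.

## 2. Details of the problem

We use the model of [5]. After $N$ backward Euler steps of length $\Delta t$, the state $\mathbf u$ and the boundary control $\mathbf m$ satisfy $K\mathbf u=G\mathbf m+\mathbf c$. The matrix $K$ is block lower bidiagonal, with diagonal blocks $I+\Delta t\,\hat A$ and subdiagonal blocks $-I$. Here $\hat A$ is the discrete negative Laplacian, and the factor $\Delta t$ multiplying the control is absorbed in $G$.

Let $Q$ select the last time level, and let $\mathbf d$ be the data. We minimize $\frac12\|Q\mathbf u-\mathbf d\|^2+\frac\gamma2\|L\mathbf m\|^2$, where $\gamma\ge0$. Eliminating the state gives the reduced Hessian system
$$H\mathbf m=J^T(\mathbf d-QK^{-1}\mathbf c),\qquad H=J^TJ+\gamma L^TL,\qquad J=QK^{-1}G. \tag{2.1}$$
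This system is consistent, and $H$ is positive semidefinite.

## 3. Inexact CG

In this section $A$ is any symmetric positive semidefinite matrix, and $\|\cdot\|$ is the Euclidean norm. The algorithm is that of [5].

**Algorithm 1: inexact CG**

1. $\tilde r_0=r_0=b-Ax_0$, $\;p_0=r_0$
2. for $j=0,1,\dots$, as long as $\rho_j>\tau$
3. $\quad\hat q_j=Ap_j+g_j$, where $g_j=E_jp_j$
4. $\quad\alpha_j=\|\tilde r_j\|^2/(\hat q_j,p_j)$
5. $\quad x_{j+1}=x_j+\alpha_jp_j$
6. $\quad\tilde r_{j+1}=\tilde r_j-\alpha_j\hat q_j$
7. $\quad p_{j+1}=\tilde r_{j+1}+(\|\tilde r_{j+1}\|^2/\|\tilde r_j\|^2)\,p_j$

We set $\rho_j=0$ if $\tilde r_j=0$. We call step $j$ *regular* if $\tilde r_j\ne0$ and $(\hat q_j,p_j)>0$. It is convenient to use the scaled quantities
$$d_j=\frac{p_j}{\|\tilde r_j\|^2},\qquad t_j=\|d_j\|^2=\rho_j^{-2},\qquad\mu_j=\alpha_j\|\tilde r_j\|^2,\qquad a_j=\mu_jt_j,\qquad w_j=\alpha_jg_j,$$
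with $d_{-1}=0$ and $t_{-1}=0$. Then
$$x_{j+1}=x_j+\mu_jd_j,\qquad\tilde r_{j+1}=\tilde r_j-\mu_jAd_j-w_j. \tag{3.1}$$

The following identities go back to Hestenes and Stiefel [9]. They are unaffected by the errors.

**Lemma 3.1.** *Let steps $0,\dots,k-1$ be regular. Then $(\tilde r_{j+1},d_j)=0$ for $j<k$. For every $j\le k$ with $\tilde r_j\ne0$,*
$$(\tilde r_j,d_j)=1,\qquad t_j-t_{j-1}=\|\tilde r_j\|^{-2},\qquad d_j=d_{j-1}+(t_j-t_{j-1})\tilde r_j .$$

*Proof.* Line 7 reads $d_j=d_{j-1}+\tilde r_j/\|\tilde r_j\|^2$. If $(\tilde r_j,d_{j-1})=0$, the three identities follow. Lines 4 and 6 then give $(\tilde r_{j+1},p_j)=(\tilde r_j,p_j)-\|\tilde r_j\|^2=0$, and induction completes the proof. $\square$

In particular, $\rho_j$ decreases from $\rho_0=\|r_0\|$. A regular step has length $\|x_{j+1}-x_j\|=a_j\rho_j$, and
$$r_k-\tilde r_k=\sum_{j<k}w_j,\qquad\|w_j\|\le\|E_j\|\,a_j\rho_j. \tag{3.2}$$
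We write
$$\Gamma_k=\sum_{j<k}\|w_j\|,\qquad\theta_k=\sum_{j<k}\frac{\|w_j\|}{\rho_j},\qquad\Lambda_k=1+\frac14\ln\frac{t_{k-1}}{t_0}.$$
Note that $\Lambda_k<\Lambda$ whenever $\rho_{k-1}>\tau$.

### 3.1. The sum of the coefficients $a_j$

Criterion (1.1) rests on the bound $a_j\le2/\sigma$ for each step. We show that the whole sum of the $a_j$ is at most about $\Lambda_k/\sigma$.

For exact products this sum is the modulus of the derivative of the residual polynomial at zero, a quantity familiar from regularization theory [12]. In that case the two maps in the proof below form a scaled version of the Gauss–Radau recurrence [11]. To allow for errors, we follow the zeros of a quadratic polynomial whose discriminant is nearly conserved.

**Lemma 3.2.** *Let $A\succeq\sigma I$ with $\sigma>0$, and let $0<\delta<1$. If steps $0,\dots,k-1$ are regular and $\theta_k\le\delta^{3/2}/5$, then*
$$(1-\delta)\,\sigma\sum_{j<k}a_j\le\Lambda_k .$$

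*Proof.* Put $z=(1-\delta)\sigma$ and $B=A-zI$. Introduce the inner product $\langle x,y\rangle=z(B^{-1}x,y)$, with norm $|\cdot|$. Then $|x|^2\le(\delta^{-1}-1)\|x\|^2$. With the unit vectors $u_j=\rho_jd_j$, we have
$$h_j:=1+|u_j|^2\le\frac1\delta,\qquad\omega_j:=\frac{|w_j|}{\rho_j},\qquad\sum_{j<k}\omega_j\le\frac\delta5. \tag{3.3}$$
For $j<k$ define
$$P_j(\nu)=\Big|\frac{\tilde r_j}{\rho_j}-\nu u_j\Big|^2-\nu(1-\nu),\qquad P_j^+(\nu)=\Big|\frac{\tilde r_{j+1}}{\rho_j}-\nu u_j\Big|^2-\nu(1-\nu).$$
Both have leading coefficient $h_j$, so we can write
$$P_j(\nu)=h_j(\nu-\nu_j)^2-D_j/h_j,\qquad P_j^+(\nu)=h_j(\nu-\nu_j^+)^2-D_j^+/h_j .$$
Both are positive outside $[0,1]$. Hence, if $D_j>0$, then $P_j$ has two zeros in $[0,1]$, their midpoint is $\nu_j$, and the slopes there are $\pm2\sqrt{D_j}$. The same holds for $P_j^+$.

Since $\tilde r_0/\rho_0=u_0$, the zeros of $P_0$ are $1$ and $1-1/h_0$. Therefore
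$$D_0=\tfrac14,\qquad\nu_0=1-\frac1{2h_0}\le1-\frac\delta2. \tag{3.4}$$

*From $P_j$ to $P_j^+$.* Let $s=za_j$, and set
$$\xi=\tilde r_j/\rho_j-\nu u_j,\qquad\xi^+=\tilde r_{j+1}/\rho_j-(\nu-s)u_j .$$
By (3.1), $\xi^+-\xi=-a_jBu_j-w_j/\rho_j$. By Lemma 3.1, $(u_j,\xi+\xi^+)=1-2\nu+s$. Thus
$$|\xi^+|^2-|\xi|^2=-s(1-2\nu+s)-\langle w_j,\xi+\xi^+\rangle/\rho_j .$$
The first term on the right equals $(\nu-s)(1-\nu+s)-\nu(1-\nu)$, so
$$P_j^+(\nu-s)=P_j(\nu)-\langle w_j,\xi+\xi^+\rangle/\rho_j. \tag{3.5}$$
The difference between the two polynomials in (3.5) is affine in $\nu$, with slope $2\langle w_j,u_j\rangle/\rho_j$. Comparing minimizers and using $|u_j|\le h_j/2$, we obtain
$$\nu_j^+\le\nu_j-za_j+\omega_j/2. \tag{3.6}$$

Suppose that $D_j>0$, and take $\nu=\nu_j$. Then $P_j(\nu_j)<0$, which gives $|\xi|\le\frac12$. By (3.5), $|\xi^+|^2-\frac14\le\omega_j(\frac12+|\xi^+|)$, and so $|\xi^+|\le\frac12+\omega_j$. Using (3.5) again, we find $\min P_j^+\le P_j(\nu_j)+\omega_j(1+\omega_j)$. By (3.3),
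$$D_j^+\ge D_j-\frac{6\,\omega_j}{5\,\delta}. \tag{3.7}$$

*From $P_j^+$ to $P_{j+1}$.* Let $j+1<k$ and $q=t_{j+1}/t_j>1$. By Lemma 3.1,
$$u_{j+1}=q^{-1/2}\big(u_j+(q-1)\tilde r_{j+1}/\rho_j\big).$$
For $\nu\in[0,1]$ let $\phi(\nu)=q\nu/(1+(q-1)\nu)$. Substitution gives
$$\frac{\tilde r_{j+1}}{\rho_{j+1}}-\phi(\nu)u_{j+1}=\sqrt{\phi'(\nu)}\,\Big(\frac{\tilde r_{j+1}}{\rho_j}-\nu u_j\Big),\qquad\phi(\nu)(1-\phi(\nu))=\phi'(\nu)\,\nu(1-\nu).$$
Consequently $P_{j+1}(\phi(\nu))=\phi'(\nu)P_j^+(\nu)$.

If $D_j^+>0$, then $\phi$ maps the two zeros of $P_j^+$ to those of $P_{j+1}$. Differentiating the last identity shows that the slopes at corresponding zeros agree. Moreover, $\phi(\nu)$ is the value at time $\ln q$ of the solution of $\dot y=y(1-y)$, $y(0)=\nu$. Each zero therefore moves to the right by at most $\frac14\ln q$. Thus
$$D_{j+1}=D_j^+,\qquad\nu_{j+1}\le\nu_j^++\tfrac14\ln(t_{j+1}/t_j). \tag{3.8}$$

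By (3.3), (3.4), (3.7), (3.8) and induction, all $D_j$ and $D_j^+$ are at least $\frac14-\frac6{25}>0$. In particular $\nu_{k-1}^+\ge0$. Summing (3.6) and (3.8) now gives
$$z\sum_{j<k}a_j\le1-\frac\delta2+\frac\delta{10}+\frac14\ln\frac{t_{k-1}}{t_0}\le\Lambda_k.\qquad\square$$

### 3.2. The length of the path

Without a lower bound on the spectrum, we estimate the total length of the steps. For gradient descent on quadratics, a length bound with the square root of a logarithm was proved in [8]. Our proof is a perturbed form of the error identities of [9, Section 6]. As in [14], it needs only local orthogonality.

Given $k$ regular steps, put
$$S_i=\sum_{j=i}^{k-1}\mu_j,\qquad W_k^2=\sum_{i<k}(t_i-t_{i-1})S_i^2,$$
with $S_k=0$. For any function $\varphi$ with $\varphi(0)=0$, summation by parts and the Cauchy–Schwarz inequality give
$$\sum_{j<k}\mu_j\varphi(t_j)=\sum_{i<k}\big(\varphi(t_i)-\varphi(t_{i-1})\big)S_i\le W_k\Big(\sum_{i<k}\frac{(\varphi(t_i)-\varphi(t_{i-1}))^2}{t_i-t_{i-1}}\Big)^{1/2}. \tag{3.9}$$

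**Lemma 3.3.** *Let $0<\delta<1$, and let $x^\sharp$ satisfy $\|x^\sharp-x_0\|\le R$. Put $\zeta=\|b-Ax^\sharp\|$. If steps $0,\dots,k-1$ are regular and $\zeta+\Gamma_k\le\delta\rho_{k-1}/8$, then*
$$W_k\le\frac R{\sqrt{1-\delta}},\qquad\sum_{j<k}\|x_{j+1}-x_j\|\le R\sqrt{\frac{\Lambda_k}{1-\delta}} .$$

*Proof.* Let $e_j=x^\sharp-x_j$, $f_j=\tilde r_j-Ae_j$ and $M=\max_{j\le k}\|e_j\|$. Then $\|f_0\|=\zeta$ and $f_{j+1}=f_j-w_j$.

Set $\Psi_j=(Ae_j,e_j)+2(f_j,e_j)$. Since $(d_j,\tilde r_j+\tilde r_{j+1})=1$, we have
$$(Ae_j,e_j)-(Ae_{j+1},e_{j+1})=\mu_j-\mu_j(d_j,f_j+f_{j+1}),$$
$$2(f_j,e_j)-2(f_{j+1},e_{j+1})=\mu_j(d_j,f_j+f_{j+1})+(w_j,e_j+e_{j+1}).$$
Adding these gives $\Psi_j-\Psi_{j+1}=\mu_j+(w_j,e_j+e_{j+1})$. We sum over $i\le j<k$ and use $\Psi_k\ge2(f_k,e_k)$ to obtain
$$(\tilde r_i,e_i)=\Psi_i-(f_i,e_i)\ge S_i+(f_i,2e_k-e_i)+\sum_{j=i}^{k-1}(w_j,e_j+e_{j+1}-2e_k)\ge S_i-\chi,$$
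where $\chi=4M(\zeta+\Gamma_k)\le\delta M\rho_{k-1}/2$.

It follows by induction that $(d_j,e_j)\ge t_j(S_j-\chi)$ for $j<k$. Indeed, $d_0=t_0\tilde r_0$, and
$$(d_{j+1},e_{j+1})=(d_j,e_j)-\mu_jt_j+(t_{j+1}-t_j)(\tilde r_{j+1},e_{j+1}).$$
Therefore
$$\|e_j\|^2-\|e_{j+1}\|^2=2\mu_j(d_j,e_j)-\mu_j^2t_j\ge t_j(S_j^2-S_{j+1}^2)-2\chi a_j. \tag{3.10}$$
The terms $t_j(S_j^2-S_{j+1}^2)$ are positive and add up to $W_k^2$. Also, (3.9) with $\varphi(t)=t$ gives $\sum_{j<k}a_j\le W_k/\rho_{k-1}$. Taking partial sums of (3.10), we see that both $M^2$ and $W_k^2$ are at most $R^2+\delta MW_k$. Hence $\max\{M,W_k\}^2\le R^2/(1-\delta)$.

Finally, apply (3.9) with $\varphi(t)=\sqrt t$. Its left side is the length of the path. In the last sum of (3.9), the term $i=0$ equals $1$, and the others equal
$$\frac{\sqrt{t_i}-\sqrt{t_{i-1}}}{\sqrt{t_i}+\sqrt{t_{i-1}}}=\tanh\Big(\frac14\ln\frac{t_i}{t_{i-1}}\Big)\le\frac14\ln\frac{t_i}{t_{i-1}} .$$
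That sum is thus at most $\Lambda_k$. $\square$

### 3.3. The new criteria

To count iterations we need one more estimate. It follows from bounding the loss of orthogonality between consecutive residuals, as is customary in rounding error analysis; cf. [3], [14].

**Lemma 3.4.** *If steps $0,\dots,k-1$ are regular and $\theta_k\le1/12$, then*
$$1\le2\|A\|\,\mu_j(t_j-t_{j-1})\qquad(j<k). \tag{3.11}$$

*Proof.* Let $\vartheta_j=\|w_j\|/\rho_j\le1/12$. By (3.1) and Lemma 3.1, $\mu_j(Ad_j,d_j)=1-(w_j,d_j)$, which lies in $[1-\vartheta_j,1+\vartheta_j]$. Hence $\|\mu_jAd_j\|^2\le(1+\vartheta_j)\|A\|\mu_j$ and $\rho_j^2\le\|A\|\mu_j/(1-\vartheta_j)$. This gives
$$\|\tilde r_j-\tilde r_{j+1}\|^2\le\Big(\sqrt{1+\vartheta_j}+\frac{\vartheta_j}{\sqrt{1-\vartheta_j}}\Big)^2\|A\|\mu_j\le\frac43\|A\|\mu_j. \tag{3.12}$$
Put
$$Y=\max_{j<k}\frac{\|\tilde r_j\|^2+\|\tilde r_{j+1}\|^2}{\mu_j},\qquad\psi_j=\frac{(\tilde r_j,\tilde r_{j+1})}{\mu_j},$$
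so that $\psi_0=0$. For $1\le j<k$ we have $p_j=\tilde r_j+\|\tilde r_j\|^2d_{j-1}$, and Lemma 3.1 yields
$$(\tilde r_j,\tilde r_{j+1})=\|\tilde r_j\|^2(d_{j-1},\tilde r_j-\tilde r_{j+1}),\qquad(\tilde r_{j-1},\tilde r_j)=(p_j,\tilde r_{j-1}-\tilde r_j).$$
Insert (3.1) in both identities. The terms $(Ap_j,d_{j-1})$ cancel in the difference, leaving
$$\psi_j-\psi_{j-1}=\frac{\|\tilde r_j\|^2(d_{j-1},w_j)}{\mu_j}-\frac{(p_j,w_{j-1})}{\mu_{j-1}} .$$
Here $|(d_{j-1},w_j)|\le\vartheta_j$. Since $\rho_{j-1}\le\|\tilde r_{j-1}\|$, we also have
$$\rho_{j-1}\|p_j\|=\|\tilde r_j\|\big(\rho_{j-1}^2+\|\tilde r_j\|^2\big)^{1/2}\le\|\tilde r_{j-1}\|^2+\|\tilde r_j\|^2 .$$
Thus $|\psi_j-\psi_{j-1}|\le Y(\vartheta_j+\vartheta_{j-1})$, and so $|\psi_j|\le2Y\theta_k\le Y/6$. Now (3.12) gives $Y\le\frac43\|A\|+Y/3$, that is, $Y\le2\|A\|$. Since $\|\tilde r_j\|^2=1/(t_j-t_{j-1})$, this implies (3.11). $\square$

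When the iteration stops at index $m$, we return the smoothed iterate [16]
$$y_m=\rho_m^2\sum_{j=0}^m\frac{x_j}{\|\tilde r_j\|^2},$$
or $y_m=x_m$ if $\tilde r_m=0$. It can be accumulated with one extra vector.

**Theorem 3.5.** *Let $A$ be symmetric positive semidefinite. Let $\epsilon>0$, $0<\tau<\|r_0\|$ and $0<\delta\le\frac12$, and let $\Lambda$ be given by (1.2). Assume one of the following.*

*(a) $A\succeq\sigma I$ with $\sigma>0$, and at every step*
$$\|E_j\|\le\frac{(1-\delta)\,\sigma}{\Lambda}\,\min\Big\{\frac{\delta^{3/2}}5,\ \frac{\epsilon\,\|p_j\|}{\|\tilde r_j\|^2}\Big\}. \tag{3.13}$$

*(b) There is an $x^\sharp$ with $\|x^\sharp-x_0\|\le R$ and $\|b-Ax^\sharp\|+\epsilon\le\delta\tau/8$, and at every step*
$$\|E_j\|\le\frac{\epsilon}{R}\sqrt{\frac{1-\delta}{\Lambda}}. \tag{3.14}$$

*Then all steps of Algorithm 1 are regular, and it stops at an index $m$ with*
$$m\le4\Lambda\sqrt{\|A\|/\sigma}\ \ \text{in case (a)},\qquad m\le\sqrt{12\|A\|R/\tau}\ \ \text{in case (b)}.$$
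*Moreover, $\|r_k-\tilde r_k\|\le\epsilon$ for all $k\le m$, and $\|b-Ay_m\|\le\tau+\epsilon$.*

*Proof.* We show by induction that, as long as the iteration continues, steps $0,\dots,k-1$ are regular and
$$\theta_k<\delta^{3/2}/5\ \ \text{in case (a)},\qquad\Gamma_k<\epsilon\ \ \text{in case (b)}. \tag{3.15}$$
This is clear for $k=0$. Assume it for $k$, and let $\rho_k>\tau$.

First, $(Ap_k,p_k)>0$. This is evident in case (a). In case (b), $Ad_k=0$ would give, with $f_k$ as in Lemma 3.3,
$$1=(d_k,\tilde r_k)=(d_k,f_k)\le(\|b-Ax^\sharp\|+\epsilon)/\rho_k<1 .$$

Now replace $E_k$ by $sE_k$, $0\le s\le1$, which preserves (3.13) or (3.14). Step $k$ is regular for small $s$. While it remains regular, $\|w_k\|$ is continuous in $s$. It vanishes at $s=0$, and it tends to infinity if $(\hat q_k,p_k)$ tends to zero. So if the assertion for $k+1$ fails at $s=1$, there is an $s$ for which step $k$ is regular and (3.15), with $k+1$ in place of $k$, becomes an equality.

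For that $s$, Lemma 3.2 or Lemma 3.3 applies to the first $k+1$ steps. Together with (3.2), they give respectively
$$\theta_{k+1}\le\sum_{j\le k}\|E_j\|a_j\le\frac{\delta^{3/2}}5\,\frac{\Lambda_{k+1}}\Lambda,\qquad\Gamma_{k+1}\le\sum_{j\le k}\|E_j\|\,\|x_{j+1}-x_j\|\le\epsilon\sqrt{\frac{\Lambda_{k+1}}\Lambda}.$$
Since $\Lambda_{k+1}<\Lambda$, this contradicts the equality. The induction is complete.

In case (b), (3.15) bounds the gap. In case (a), (3.2), (3.13) and Lemma 3.2 give
$$\Gamma_k\le\frac{\epsilon(1-\delta)\sigma}{\Lambda}\sum_{j<k}a_j\le\epsilon .$$

Next we bound the number $k$ of steps taken. In case (a) we have $\theta_k<1/12$, and in case (b) we have $\theta_k\le\epsilon/\tau\le1/16$. So (3.11) holds in both cases. Taking square roots in (3.11), summing, and using the Cauchy–Schwarz inequality, we get for any real $\lambda$
$$k^2\le2\|A\|\Big(\sum_{j<k}\mu_jt_j^\lambda\Big)\Big(\sum_{j<k}\frac{t_j-t_{j-1}}{t_j^\lambda}\Big).$$
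In case (a) take $\lambda=1$. The first sum is at most $2\Lambda/\sigma$, and the second is at most $1+\ln(t_{k-1}/t_0)\le4\Lambda$. Hence $k^2\le16\Lambda^2\|A\|/\sigma$.

In case (b) take $\lambda=3/4$. The second sum is at most $4t_{k-1}^{1/4}$. By (3.9) with $\varphi(t)=t^{3/4}$, and by Lemma 3.3, the first is at most
$$W_k\Big(\int_0^{t_{k-1}}\varphi'(t)^2\,dt\Big)^{1/2}=\sqrt{9/8}\;W_k\,t_{k-1}^{1/4}\le\tfrac32R\,t_{k-1}^{1/4}.$$
Hence $k^2\le12\|A\|R/\tau$. The iteration therefore stops as claimed.

Finally, if $\tilde r_m=0$, then $\|b-Ay_m\|\le\epsilon$. Otherwise Lemma 3.1 shows that $b-Ay_m$ equals $\rho_m^2d_m$ plus a convex combination of the gaps $r_j-\tilde r_j$. Its norm is thus at most $\rho_m+\epsilon\le\tau+\epsilon$. $\square$

The choice $\delta=\frac12$ gives (1.3) and (1.4). Apart from a bound $\sigma$ or $R$, the criteria use only quantities available before the product is formed. They do not require $\|A\|$.

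We now compare (1.3) with (1.1). While $\rho_j\ge15\epsilon$, their ratio is exactly $m/\Lambda$. For example, if $\|r_0\|/\tau=10^7$, then $\Lambda<9.1$. For $\kappa=10^6$, the Chebyshev estimate $\frac12\sqrt\kappa\ln(2\cdot10^7)$ of $m$ exceeds $8400$, and the ratio exceeds $900$.

Criterion (1.1) can still be the larger one if $m<\Lambda$, or if $\rho_j<15\epsilon$. The latter never happens when $\epsilon\le\tau/15$. We do not claim that the first entry of the minimum in (3.13) is optimal.

The conventional stopping test is also covered. Suppose that at most $m$ steps are allowed, and that the iteration stops as soon as $\|\tilde r_j\|\le\epsilon$. By Lemma 3.1, every step taken has $\rho_j>\epsilon/\sqrt m$. Case (a) with $\tau=\epsilon/\sqrt m$ then keeps the gap below $\epsilon$, with
$$\Lambda=1+\tfrac12\ln(\|r_0\|/\epsilon)+\tfrac14\ln m .$$

## 4. Application of inexact CG

We return to (2.1), so that $A=H$. A product $Hp_j$ is approximated by solving
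$$K\hat{\mathbf z}=Gp_j+\mathbf s,\qquad K^T\hat{\mathbf w}=Q^TQ\hat{\mathbf z}+\mathbf s',$$
where $\mathbf s$ and $\mathbf s'$ are the inner residuals, and setting $\hat q_j=G^T\hat{\mathbf w}+\gamma L^TLp_j$. As in [5, Section 5],
$$g_j=J^TQK^{-1}\mathbf s+G^TK^{-T}\mathbf s' .$$
The nonzero blocks of $K^{-1}$ are powers of $(I+\Delta t\,\hat A)^{-1}$, and they have norm at most one. Hence $\|K^{-1}\|\le N$ and $\|QK^{-1}\|\le\sqrt N$, so that
$$\|g_j\|\le N\|G\|\,(\|\mathbf s\|+\|\mathbf s'\|).$$
Let $\eta_j$ be the right side of (3.13) or (3.14), and take $E_j=g_jp_j^T/\|p_j\|^2$. The corresponding bound on $\|E_j\|$ holds if the inner iterations are stopped when
$$\|\mathbf s\|,\ \|\mathbf s'\|\le\frac{\eta_j\|p_j\|}{2N\|G\|}.$$

If $\gamma>0$ and $L$ has full column rank, case (a) applies with $\sigma=\gamma\,\sigma_{\min}(L)^2$.

If $\gamma=0$, the matrix $H$ can be singular. With the seven-point stencil, for instance, two boundary nodes adjacent to the same interior node enter the equations only through their sum. Criterion (1.1) then demands exact solves. Case (b) still applies when $\epsilon\le\delta\tau/8$, with $R$ any bound on the distance from the initial control to a solution of (2.1). In this case $\eta_j$ is the same at every step.

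## 5. Examples showing sharpness

We first construct an exact CG run with prescribed coefficients, in the spirit of [9] and [10]. We then add one unknown, in which all the errors accumulate without changing the run.

**Theorem 5.1.** *Let $0<\tau<\rho_0$, $\sigma>0$, $R>0$ and $0<c<1$, and put $\Lambda=1+\frac12\ln(\rho_0/\tau)$. For each case below and all sufficiently large $n$, there are vectors $\tilde r_j,p_j$ and weights $\omega_j>0$, $0\le j<n$, with $\|\tilde r_0\|=\rho_0$, $\rho_j>\tau$ and $\sum_j\omega_j=1$, that have the following property.*

*For any $\eta_0,\dots,\eta_{n-1}\ge0$, there are a symmetric positive definite $A$, a vector $b$, and symmetric matrices $E_j$ with $\|E_j\|=\eta_j$, such that Algorithm 1 with $x_0=0$ generates these vectors, stops with $\tilde r_n=0$, and satisfies*

*(a) $A\succeq\sigma I$ and $\ \|r_n-\tilde r_n\|=\dfrac{c\Lambda}{\sigma}\displaystyle\sum_{j<n}\omega_j\,\rho_j\eta_j$; or, respectively,*

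*(b) $\|A^{-1}b\|\le R$ and $\ \|r_n-\tilde r_n\|=cR\sqrt\Lambda\displaystyle\sum_{j<n}\omega_j\,\eta_j$.*

*Proof.* Let $q=(\rho_0/\tau)^{2/n}$, and put $t_j=\rho_0^{-2}q^j$ for $0\le j<n$ and $t_{-1}=0$. Then $t_j<\tau^{-2}$. Define the strictly decreasing sequence
$$\pi_j=\frac1{\sqrt{t_j}+\sqrt{t_{j-1}}}\quad(j<n),\qquad\pi_n=0.$$
Summation by parts gives
$$\ell:=\sum_{j<n}(\pi_j-\pi_{j+1})\sqrt{t_j}=\sum_{j<n}(t_j-t_{j-1})\pi_j^2=1+(n-1)\tanh\big(\tfrac14\ln q\big).$$
This tends to $\Lambda$ as $n\to\infty$. Take $n$ so large that $\ell>c\Lambda$, and set $\omega_j=(\pi_j-\pi_{j+1})\sqrt{t_j}/\ell$.

In $\mathbb R^n$, let $\tilde r_j$ be the $j$th coordinate vector divided by $\sqrt{t_j-t_{j-1}}$, and let $\tilde r_n=0$. Put $d_j=\sum_{i\le j}(t_i-t_{i-1})\tilde r_i$ and $p_j=\|\tilde r_j\|^2d_j$. Given positive numbers $\mu_j$, define a positive definite matrix $T$ by
$$T^{-1}=\sum_{j<n}\mu_jd_jd_j^T .$$
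The product $(d_i,\tilde r_j-\tilde r_{j+1})$ is $1$ for $i=j$ and $0$ otherwise. Hence $\tilde r_{j+1}=\tilde r_j-\mu_jTd_j$ and $\mu_j(Td_j,d_j)=1$. Exact CG for $Tx=\tilde r_0$, started at zero, therefore generates these vectors and coefficients.

We shall use the vector
$$y=\sum_{j<n}(\pi_j-\pi_{j+1})d_j=\sum_{j<n}(t_j-t_{j-1})\pi_j\tilde r_j .$$
It has positive entries, and it satisfies $\|y\|^2=\ell$ and $(d_j,y)=\sqrt{t_j}$.

In case (a) take $\mu_j=C(\pi_j-\pi_{j+1})/\sqrt{t_j}$, with $C=c\Lambda/(\sigma\ell)<1/\sigma$. Then $a_j=c\Lambda\omega_j/\sigma$ and $T^{-1}y=Cy$. The entries of $T^{-1}$ are positive, so the Perron–Frobenius theorem gives $\|T^{-1}\|=C$. Thus $\sigma_{\min}(T)>\sigma$.

In case (b) take $\mu_j=C(\pi_j-\pi_{j+1})$, with $C=cR\sqrt\Lambda/\ell$. Then $a_j\rho_j=cR\sqrt\Lambda\,\omega_j$ and $T^{-1}\tilde r_0=Cy$. Thus $\|T^{-1}\tilde r_0\|=cR\sqrt{\Lambda/\ell}<R$.

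Now let the $\eta_j$ be given. The $p_j$ form a basis, so there is a $v$ with $(v,p_j)=\eta_j\|p_j\|$ for all $j$. Append a zero to each $\tilde r_j$ and $p_j$, and let $\mathbf e$ be the new coordinate vector. Put
$$A=\begin{bmatrix}T&-v\\-v^T&M\end{bmatrix},\qquad b=\tilde r_0,\qquad E_j=\frac{\eta_j}{\|p_j\|}\big(\mathbf e\,p_j^T+p_j\mathbf e^T\big).$$
For large $M$ the matrix $A$ is positive definite, and $A^{-1}\to\operatorname{diag}(T^{-1},0)$ as $M\to\infty$. So for $M$ large enough, $A\succeq\sigma I$ in case (a), and $\|A^{-1}b\|\le R$ in case (b).

We have $\|E_j\|=\eta_j$, and $(A+E_j)p_j$ is $Tp_j$ with a zero appended. Algorithm 1 thus reproduces the exact run for $T$. By (3.2), its gap is $\big(\sum_ja_j\rho_j\eta_j\big)\mathbf e$, which gives both formulas. $\square$

In case (a), appending a decoupled diagonal entry $\sigma$ makes $\sigma_{\min}(A)=\sigma$ exactly.

Consider any rule that chooses the tolerance $\eta_j$ from $\epsilon$, $\tau$, the bound $\sigma$ or $R$, and the vectors computed so far. Suppose that it always keeps the gap below $\epsilon$ until the iteration stops. By Theorem 5.1, it cannot exceed
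$$\frac{\epsilon\,\sigma}{\Lambda\rho_j},\qquad\text{respectively}\qquad\frac{\epsilon}{R\sqrt\Lambda},$$
by a fixed factor greater than one at every step.

Theorem 3.5 attains these limits as $\epsilon/\tau\to0$. In case (a) choose $\delta=(5\epsilon/\tau)^{2/3}$, so that the minimum in (3.13) is always its second entry. In case (b), for a consistent system, choose $\delta=8\epsilon/\tau$.

The examples also have $n$ arbitrarily large for fixed $\Lambda$. The ratio between (1.3) and (1.1) is therefore unbounded.

## 6. Conclusions

Until the smoothed residual reaches its target, the accuracy required of the products in CG is governed by the logarithm of the residual reduction, and the number of iterations plays no role. For positive definite matrices, $\Lambda$ replaces the factor $m$ of [5], at the price of a smaller cap on the tolerance. For semidefinite matrices, a bound on the distance to a solution replaces the smallest eigenvalue, provided that $\epsilon$ is small relative to $\tau$. Both criteria guarantee termination with a small true residual, and their constants are optimal as $\epsilon/\tau\to0$. These are worst-case results for exact vector operations, and we have not measured the savings in computing time.

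## References

[1] T. Bake, E. Carson, and Y. Ma. Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm. arXiv:2510.11379.

[2] A. Bouras and V. Frayssé. Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy. *SIAM J. Matrix Anal. Appl.*, 26:660–678, 2005.

[3] T. Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.

[4] N. Cundy, J. van den Eshof, A. Frommer, S. Krieg, Th. Lippert, and K. Schäfer. Numerical methods for the QCD overlap operator: III. Nested iterations. *Comput. Phys. Commun.*, 165:221–242, 2005.

[5] X. Du, E. Haber, M. Karampatakis, and D. B. Szyld. Varying iteration accuracy using inexact conjugate gradients in control problems governed by PDE's. Report 08-06-27, Temple University, 2008.

[6] S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint. Minimizing convex quadratics with variable precision conjugate gradients. *Numer. Linear Algebra Appl.*, 28:e2337, 2021. arXiv:1807.07476.

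[7] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113:7–63, 1989.

[8] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22, 2021. arXiv:1908.01089.

[9] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[10] G. Meurant. On prescribing the convergence behavior of the conjugate gradient algorithm. *Numer. Algorithms*, 84:1353–1380, 2020.

[11] G. Meurant and P. Tichý. On computing quadrature-based bounds for the A-norm of the error in conjugate gradients. *Numer. Algorithms*, 62:163–191, 2013.

[12] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16, 1986.

[13] V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.*, 25:454–477, 2003.

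[14] Z. Strakoš and P. Tichý. On error estimation in the conjugate gradient method and why it works in finite precision computations. *Electron. Trans. Numer. Anal.*, 13:56–80, 2002.

[15] J. van den Eshof and G. L. G. Sleijpen. Inexact Krylov subspace methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 26:125–153, 2004.

[16] L. Zhou and H. F. Walker. Residual smoothing techniques for iterative methods. *SIAM J. Sci. Comput.*, 15:297–312, 1994.
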